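\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\bbC{\mathbb C}
\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cL{\mathcal L}
\def\e{\varepsilon}\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Root-exponential convergence of the Orthogonal Matching Pursuit
for separated off-grid paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unmodified Orthogonal Matching Pursuit (OMP) in the oversampled
Fourier dictionary, for signals whose frequencies do not lie on the grid. For
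such signals the general theory gives only the rate $m^{-1/2}$. We assume that
the oversampling factor exceeds an absolute constant. For one off-grid
exponential in $L_2[-1/2,1/2]$ we prove that the residual after $m$ iterations
has norm $\exp(-m^{1/2+o(1)})$.

We apply this to the estimation of a channel with $K$ paths, bounded gains and
real delays. The delays are assumed to be separated by a number of Nyquist cells
that is polylogarithmic in $K$ and $1/\e$. The noise must have small
correlations with the dictionary, and the pilots must satisfy a condition that
holds with high probability for $K^2\log N\,\mathrm{polylog}(1/\e)$ random
subcarriers out of $N$. Then the OMP reaches the error $\sqrt K\e\log^3(1/\e)$
in $K\log^{2+o(1)}(1/\e)$ iterations, and the exponent $2$ is sharp. The result
fails for the weak OMP with a small weakness parameter.
\end{abstract}

\section{Introduction}\label{In}

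This paper is about the behaviour of the OMP in the oversampled Fourier
dictionary. We first describe the problem and its origin. Then we formulate the
results and compare them with the known ones. The letters $c,C$ denote positive
absolute constants, which may change from line to line.

{\bf Motivation. Delays off the grid.}
Makurin, Malykhin, Ryutin and Temlyakov \cite{MMRT} recently gave a condition
under which the OMP selects only correct elements of a highly coherent
dictionary. They applied it to the estimation of a wireless channel, whose
delays are first placed on an oversampled grid. Physical delays are not on a
grid, and then there are no correct elements to select. If the rounding error is
counted as noise, the error bound stops improving as the signal-to-noise ratio
grows. This is the basis mismatch problem (see \cite{CSPC}).

We ask what the OMP itself does in this situation. It turns out that it builds a
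growing cluster of grid points around each delay. We determine how fast these
clusters remove the mismatch.

{\bf General setting. One exponential.}
Let $I=[-1/2,1/2]$, $e_\lambda(s):=e^{2\pi i\lambda s}$ and
$\cE:=\{e_\lambda\}_{\lambda\in\R}\subset L_2(I)$. Then
$\<e_\lambda,e_x\>=\sinc(x-\lambda)$, where $\sinc x:=\sin(\pi x)/(\pi x)$.
The OMP and its weak version WOMP($t$) are defined in Section \ref{alg}. The
following theorem is our main theoretical result.

\begin{Theorem}\label{T1}
There is an absolute constant $t_0\in(0,1)$ with the following property. Let any
realization of the WOMP($t_0$) with respect to $\cE$, applied to $e_0$, select
frequencies $\lambda_1,\dots,\lambda_m$. Put $L:=\log(m+2)$ and
$\delta:=\min(1,|\lambda_1|,\dots,|\lambda_m|)$. Then the residual satisfies
\begin{equation}\label{main}
\delta^{CL^2}\exp(-CL\sqrt m)\le\|r_m\|\le\exp(-cL^{-C}\sqrt m).
\end{equation}
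\end{Theorem}

Put $\rho_0:=\pi/(1-t_0)$. For $r\in L_2(I)$ the function $x\mapsto\<r,e_x\>$
has exponential type at most $\pi$. By Bernstein's inequality, on any grid of
step $1/\rho\le1/\rho_0$ its modulus reaches at least $(1+t_0)/2$ times its
maximum on $\R$. After a shift of frequencies we obtain the following.

\begin{Corollary}\label{C1}
Let $\rho\ge\rho_0$ and $\tau\in\R\setminus\rho^{-1}\Z$. The OMP with respect to
$\{e_{j/\rho}\}_{j\in\Z}$, applied to $e_\tau$, gives
$\|r_m\|=\exp(-m^{1/2+o(1)})$ as $m\to\infty$.
\end{Corollary}

{\bf General setting. The channel and the pilots.}
Let $s_n:=(N-1-2n)/(2N)$ and $\phi_\tau(n):=e_\tau(s_n)$ for $0\le n<N$. Up to a
unimodular constant, $\phi_\tau(n)$ equals $e^{-2\pi in\tau/N}$, and
$\phi_{\tau+N}=\pm\phi_\tau$. For an integer $\rho$ the oversampled Fourier
dictionary is $\cD:=\{\phi_{j/\rho}:0\le j<\rho N\}$. The frequency response of
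the channel is
$$
H=\sum_{k=1}^Kc_k\phi_{\tau_k},\qquad c_k\in\bbC,\quad\tau_k\in\R .
$$
Let $\Delta$ be the least distance between two of the $\tau_k$ modulo $N$, with
$\Delta:=N$ if $K=1$.

We observe $y=H+w$ on a list $\Psi$ of $P$ indices (the pilots). We write
$$
\<u,v\>_\Psi:=\frac1P\sum_{n\in\Psi}u(n)\overline{v(n)},\qquad
\|u\|_\cD:=\max_{g\in\cD}|\<u,g\>_\Psi| .
$$
The quality of the pilots is measured by a number $\mu\ge1/N$ such that
\begin{equation}\label{mu}
|\<\phi_x,\phi_0\>_\Psi-\sinc x|\le\mu,\qquad |x|\le N/2 .
\end{equation}
For the full set of indices one can take $\mu=1/N$. For $P\le N$ independent
uniform indices, Hoeffding's inequality on a net gives
$\mu=C(P^{-1}\log(2N/p))^{1/2}$ with probability at least $1-p$.

\begin{Theorem}\label{T2}
There is an absolute constant $\e_0>0$ with the following property. Let
$\rho\ge\rho_0$, $0<\e\le\e_0$ and $\cL:=\log(1/\e)$. Assume that $|c_k|\le1$
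for all $k$, and that
\begin{equation}\label{cond}
\Delta\ge\cL^{15}\log(2K),\qquad K\mu\le\cL^{-15},\qquad
\|w\|_\cD\le\e\cL^{-15}.
\end{equation}
Apply the OMP to $y$ with the dictionary $\cD$ and the inner product
$\<\cdot,\cdot\>_\Psi$, and stop when $\|r_m\|_\cD\le\e$. Let $\hat H$ be the
resulting combination of dictionary elements, evaluated at all $N$ indices. Then:
\begin{itemize}
\item[(i)] the algorithm stops after at most $K\cL^2(\log\cL)^C$ iterations;
\item[(ii)] $N^{-1/2}\|H-\hat H\|_2\le\sqrt K\,\e\cL^3$;
\item[(iii)] it makes at least $cK'\cL^2(\log\cL)^{-2}$ iterations, where $K'$
is the number of paths with $|c_k|\ge\sqrt\e$ and
$\operatorname{dist}(\tau_k,\rho^{-1}\Z)\ge e^{-\sqrt\cL}$.
\end{itemize}
\end{Theorem}

We make some comments on Theorem \ref{T2}. The grid is fixed: $\rho$ does not
depend on $\e$, $K$ or $N$. The number of random pilots required by
(\ref{cond}) is of order $K^2\log N$, as in \cite{MMRT}, up to a power of $\cL$.
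Let the noise be complex Gaussian with variance $\sigma^2$, and choose $\e$ from
$\e\cL^{-15}=\sigma(P^{-1}\log(\rho N/p))^{1/2}$. If the other assumptions hold,
then with probability at least $1-p$
$$
N^{-1}\|H-\hat H\|_2^2\le\frac{K\sigma^2}{P}\,\cL^{36}\log(\rho N/p).
$$
Up to logarithms, this is the error of least squares with known delays. It
contains no mismatch term. The constants are far from practical. In particular,
we do not claim that $\rho_0\le4$, the value in the example of \cite{MMRT}.

{\bf Known results.}
The Lebesgue-type inequalities of \cite{Z}, \cite{LT} and \cite{MMRT} require a
RIP-type property, which an oversampled dictionary does not have with useful
constants. As far as we know, the best bound previously available in the setting
of Corollary \ref{C1} is the general bound $Cm^{-1/2}$ of DeVore and Temlyakov
\cite{DT}. The entropy bounds of \cite{LS} do not improve this exponent, because
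the dictionary contains an orthonormal basis. Exact recovery by the OMP in a
different class of continuous dictionaries is studied in \cite{EGSH}.

Off-grid frequencies are usually treated by changing the algorithm. Examples are
band exclusion \cite{FL}, Newton refinement \cite{MRM}, atomic norm minimization
\cite{TBSR}, and the interpolation algorithms of \cite{CKPS}, \cite{CCSW}. Some
of these methods need fewer samples than Theorem \ref{T2}, or no separation. Our
contribution is the rate of the standard algorithm in the standard norm.

{\bf The method.}
We find a positivity property of the selected set that is preserved by nearly
greedy steps. It implies that the side lobes of the residual decrease away from
the cluster. It also forces a high peak at an edge of the cluster, and this peak
gives the gain of the next step.

The key statement, Lemma \ref{env}, is related to the classical monotonicity of
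the modulus of Hankel functions \cite[\S13.74]{W}, which corresponds to all
$\lambda_j\to0$. Lemma \ref{upd} is a form of the Christoffel transformation of
orthogonal polynomials. Lemma \ref{upper} combines a volume comparison, as in
\cite{LS}, with a low rank approximation of the Cauchy kernel, as in
\cite{KZWRD}. The induction in Section \ref{Ch} follows the pattern of
\cite[Theorem 1.2]{MMRT}.

\section{Definitions of greedy algorithms}\label{alg}

Let $\mathcal G$ be a system of unit vectors in a Hilbert space, and let
$t\in(0,1]$.

{\bf Weak Orthogonal Matching Pursuit, WOMP($t$).}
Given $f$, put $r_0:=f$. If $r_{m-1}\ne0$, take any $g_m\in\mathcal G$ with
$$
|\<r_{m-1},g_m\>|\ge t\sup_{g\in\mathcal G}|\<r_{m-1},g\>| .
$$
Let $r_m$ be the component of $f$ orthogonal to $g_1,\dots,g_m$. The OMP is the
case $t=1$.

\section{Performance of the WOMP for one exponential}\label{One}

If the frequency $0$ is selected, then $r_m=0$ and (\ref{main}) is trivial. We
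exclude this case throughout the section.

\subsection{Regular sets}

For a finite sum $u=\sum a_\nu e_\nu$ with real coefficients put
$$
F_u(z):=\sum a_\nu\frac{\sin\pi(z-\nu)}{\pi(z-\nu)},\qquad
V_u(z):=-\sum a_\nu\frac{\cos\pi(z-\nu)}{\pi(z-\nu)} .
$$
Then $F_u(x)=\<u,e_x\>$ for real $x$. Also
$U_u:=F_u+iV_u=e^{i\pi z}R_u(z)$, where $R_u$ is rational and $R_u=O(1/z)$ at
infinity.

Let $\Lambda\subset\R\setminus\{0\}$ have $m$ points. Let $Q_\Lambda$ be the
projection onto the orthogonal complement of
$\{e_\lambda\}_{\lambda\in\Lambda}$, and let $r:=Q_\Lambda e_0\ne0$. The
coefficients of $r$ are real, since the Gram matrix is real. We write $F,V,U,R$
for the functions associated with $r$, and put
$$
E:=F^2+V^2,\qquad M:=\max_\R|F|,\qquad\Sigma:=\Lambda\cup\{0\},
$$
$$
\alpha:=\min\Sigma,\qquad\beta:=\max\Sigma .
$$
The function $F$ vanishes on $\Lambda$, and
\begin{equation}\label{norm}
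M^2\le\|r\|^2=F(0)=\int_\R F^2 .
\end{equation}

The function $\Phi:=z^2FU$ is entire and is bounded in the upper half-plane
$\bbC_+$. On $\R$ we have $\re\Phi=x^2F^2$. Hence
\begin{equation}\label{pos}
\re\Phi>0\quad\text{in }\bbC_+ .
\end{equation}
In particular, all zeros of $F$ are real, and $R$ has no zeros in $\bbC_+$.

The function $Y:=-zFV$ is also entire, and $Y(0)=F(0)/\pi>0$.

\begin{Definition}
Let $J=(p_-,p_+)$ be the component of $\{x\in\R:Y(x)>0\}$ that contains $0$.
The set $\Lambda$ is called regular if $\Lambda\subset J$.
\end{Definition}

The empty set is regular, with $J=(-1/2,1/2)$ and $E=(\pi x)^{-2}$. For a
regular set, the zeros of $F$ in $J$ are exactly the points of $\Lambda$, and
they are simple. Moreover, $V$ and $R$ have a pole at every point of $\Sigma$.
Replacing $\Lambda$ by $-\Lambda$ reflects $F$, $E$ and $Y$. So each statement
below about the right side has a counterpart on the left.

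\begin{Lemma}\label{phase}
Let $\Lambda$ be regular. On $(\beta,\infty)$ we can write
$U=\pm\sqrt Ee^{i\theta}$, where
$$
0<\theta'\le\pi,\qquad\theta(\beta+)=-\pi/2,\qquad\theta(p_+)=0,\qquad
\theta(+\infty)=+\infty .
$$
Moreover,
\begin{equation}\label{crude}
|J|\le m+1,\qquad M^2\ge F(p_+)^2=E(p_+)\ge\frac{F(0)}{(\pi p_+)^2}.
\end{equation}
\end{Lemma}

\begin{proof}
On $\R$ the Wronskian $W:=FV'-F'V$ equals $\pi|R|^2+\im(\bar RR')$. So $W$ is
rational and $W=O(z^{-2})$. Its pole at $\lambda\in\Lambda$ is simple with
residue $2Y(\lambda)/\lambda$, and $z^2W\to F(0)/\pi$ as $z\to0$. Therefore
$$
x^2W(x)=\frac{F(0)}\pi+\sum_{\lambda\in\Lambda}\frac{2Y(\lambda)x}{x-\lambda}
\ge\frac{F(0)}\pi,\qquad x>\beta .
$$
Thus $E>0$ and $\theta'=W/E>0$ on $(\beta,\infty)$.

Up to a constant, $\theta=\pi x+\arg R$. The function $R$ has real poles and no
zeros in $\bbC_+$. Hence $\theta'\le\pi$ and $\theta\to\infty$. It follows that
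$E\ge W/\pi\ge F(0)/(\pi x)^2$. The values of $\theta$ at $\beta+$ and at $p_+$
follow from $\tan\theta=-Y/(xF^2)$.

Finally, move from $p_-$ to $p_+$ through $\bbC_+$. By (\ref{pos}) and
$\Phi(p_\pm)>0$, the increment of $\arg\Phi$ is zero. The increment of
$\arg(z^2F)$ is $-(m+2)\pi$, and that of $\arg e^{i\pi z}$ is $\pi|J|$. The
increment of $\arg R$ is at least $\pi$, since $R$ has $m+1$ poles in $J$ and at
most $m$ zeros, none of them in $\bbC_+$. This gives $|J|\le m+1$.
\end{proof}

Define $z_+>p_+$ by $\theta(z_+)=\pi/2$. It is the first zero of $F$ to the
right of $\beta$. Define $z_-<p_-$ symmetrically.

\subsection{The envelope of the side lobes}

Let $\Lambda\ne\emptyset$ be regular. Put
$$
\eta(y):=\arctan\frac{yF(y)^2}{Y(y)},\qquad
h(z):=\frac1\pi\int_\alpha^\beta\frac{\eta(y)\,dy}{y-z},
$$
$$
B(z):=\sqrt{(z-\alpha)(z-\beta)}\;e^{-h(z)},
$$
where the root behaves like $z$ at infinity. The function $\eta$ is smooth on
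$[\alpha,\beta]$ and vanishes on $\Sigma$. So $h$ is H\"older continuous of
order $3/4$ in $\overline{\bbC}_+$. Its imaginary part equals $\eta$ on
$[\alpha,\beta]$ and vanishes on the rest of $\R$. For $x>\beta$,
$$
\log B(x)=\log(x-\alpha)-\frac1\pi\int_\alpha^\beta
\frac{\pi/2-\eta(y)}{x-y}\,dy .
$$
Hence $B$ is positive and increasing on $(\beta,\infty)$.

\begin{Lemma}\label{env}
Let $\Lambda\ne\emptyset$ be regular.
\begin{itemize}
\item[(i)] The function $E$ decreases on $(\beta,\infty)$, and there
$$
E(x)\ge\frac{2F(0)\,|B(0)|}{\pi x\,B(x)} .
$$
\item[(ii)] We have $|F|\le t_1M$ on $[z_+,\infty)$, with an absolute constant
$t_1<1$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $G:=BFU$ and $Z:=BU^2$, so that $2G-Z=BE$. The function $BE$ is real on
$\R\setminus[\alpha,\beta]$. On $(\alpha,\beta)$ we have $B=i|B|e^{-i\eta}$ and
$xFU=-i(Y+ixF^2)$. Hence $xG>0$ on $(\alpha,\beta)$. We will glue $2\im G$ and
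$\im(BE)$ into one subharmonic function.

{\it Step 1. The argument of $Z$.}
The function $Z$ has no zeros in $\bbC_+$. Write $\log Z=a+ib$, with the branch
chosen so that $b=2\theta>-\pi$ on $(\beta,\infty)$. Near $\beta$,
$$
Z=-A(z-\beta)^{-3/2}\bigl(1+O(|z-\beta|^{3/4})\bigr)
$$
with some $A>0$. Therefore
\begin{equation}\label{bb}
b=-\pi-\tfrac32\arg(z-\beta)+O(|z-\beta|^{3/4}).
\end{equation}
Now use the identity $Z=(zG)^2/(B\cdot(zF)^2)$. If
$x\in(\alpha,\beta)\setminus\Sigma$ has $k$ points of $\Sigma$ to its right,
then $b(x)=-2\pi k-\pi/2+\eta(x)$. Here $1\le k\le m$. With $b_0:=-2\pi(m+1)$ we
get
\begin{equation}\label{bh}
b_0+\pi\le b\le-2\pi .
\end{equation}
The same identity shows that (\ref{bh}) holds for all limit values of $b$ at the
points of $\Sigma\cap(\alpha,\beta)$. Near $\alpha$ we have
$|Z|\asymp|z-\alpha|^{-3/2}$ and
\begin{equation}\label{ba}
b=b_0+\tfrac32(\pi-\arg(z-\alpha))+O(|z-\alpha|^{3/4}).
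\end{equation}
By the left version of Lemma \ref{phase}, $b$ increases on $(-\infty,\alpha)$.
Hence $b<b_0$ there.

{\it Step 2. Gluing.}
Define $\chi(a+ib):=0$ if $b_0\le b\le-\pi$, and $\chi(a+ib):=-e^a\sin b$
otherwise. Near each of the two dividing lines, $\chi$ is the maximum of zero
and a harmonic function. So $\chi$ is subharmonic in $\bbC$, and
$$
\psi:=2\im G+\chi(\log Z)
$$
is subharmonic in $\bbC_+$. By Step 1, $\psi=2\im G$ near $(\alpha,\beta)$, and
$\psi=\im(BE)$ near $\R\setminus[\alpha,\beta]$. Thus $\psi\to0$ at all real
points other than $\alpha,\beta,0$. Also $\psi\to0$ at infinity, because $G$ and
$Z$ are $O(1/z)$.

Let $A_0:=F(0)|B(0)|/\pi$. If $\alpha<0<\beta$, then $G=A_0/z+O(|z|^{-1/4})$
near $0$. Otherwise $A_0=0$. Near $\beta$ we have $G=O(|z-\beta|^{-1/2})$, and
by (\ref{bb})
$$
\chi(\log Z)\le|Z|\max(b+\pi,0)=O(|z-\beta|^{-3/4}).
$$
By (\ref{ba}), the same bounds hold near $\alpha$.

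So at each of the exceptional points the function $\psi-2A_0\im(1/z)$ grows with
order at most $3/4<1$. The Phragm\'en--Lindel\"of principle gives
$\psi\le2A_0\im(1/z)$ in $\bbC_+$. Taking the normal derivative at a point
$x>\beta$, we obtain
$$
(BE)'(x)\le-2A_0/x^2 .
$$
Since $BE\to0$ at infinity and $B$ increases, (i) follows.

{\it Step 3. A uniform decrease.}
The map $\log Z$ sends $(\beta,\infty)$ onto the graph $a=f(b)$, $b>-\pi$, of a
smooth non-increasing function $f$. Let $T:=3\pi/2$ and
$$
a_0:=\min_{-\pi<b\le T}\bigl(f(b)-\sqrt{T^2-b^2}\bigr).
$$
The minimum is attained at some $b_*\in[0,T)$. The open disk with centre $a_0$
and radius $T$ lies to the left of the graph. It is tangent to the graph at
$b=b_*$, and
\begin{equation}\label{tang}
f'(b_*)=-b_*(T^2-b_*^2)^{-1/2}.
\end{equation}

On the segment $\{b=-\pi,\ |a-a_0|\le1\}$, which lies in the disk, the Laplacian
of $\chi$ is the measure $e^a\,da$. Let $\chi_1\ge0$ be the Green potential of
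this measure in the disk, extended by zero. Then $\chi_1$ is bounded and
continuous, and $\chi+\chi_1$ is subharmonic. Up to a translation, the function
$e^{-a_0}\chi_1$ does not depend on $\Lambda$. So the inner normal derivative of
$\chi_1$ on the circle is at least $ce^{a_0}$.

By Step 1, no boundary value of $\log Z$ lies in the disk. Hence the argument of
Step 2 gives $\psi+\chi_1(\log Z)\le0$ in $\bbC_+$. Take the normal derivative
at the point $x_*>\beta$ where $b=b_*$. Since $b'(x_*)>0$, the map $\log Z$
sends the upward direction to the inner normal of the disk. We obtain
$$
e^{f(b_*)}f'(b_*)+ce^{a_0}\le0 .
$$
As $f(b_*)\le a_0+T$, this gives $f'(b_*)\le-ce^{-T}$. By (\ref{tang}), $b_*$ is
bounded below by a positive absolute constant. Therefore, with an absolute
constant $c_1>0$,
$$
f(T)\le f(b_*)\le a_0+T-c_1\le f(0)-c_1 .
$$

Since $B$ increases, $E\le e^{-c_1}E(p_+)$ wherever $\theta\ge3\pi/4$. Where
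$\pi/2\le\theta\le3\pi/4$, we have $F^2=E\cos^2\theta\le E(p_+)/2$. Together
with $E(p_+)\le M^2$, this proves (ii).
\end{proof}

\subsection{Greedy steps preserve regularity}

Let $\lambda\notin\Sigma$. A tilde marks the objects associated with
$\Lambda\cup\{\lambda\}$. Put
$$
k:=Q_\Lambda e_\lambda,\qquad\kappa:=\|k\|^2\le1,\qquad
\gamma:=\frac{F(\lambda)^2}{\pi\kappa}.
$$
Then
\begin{equation}\label{step}
\tilde r=r-\kappa^{-1}F(\lambda)k,\qquad
\|\tilde r\|^2=\|r\|^2-\kappa^{-1}F(\lambda)^2 .
\end{equation}

\begin{Lemma}\label{upd}
Let $\Lambda$ be regular and $\lambda\in(z_-,z_+)\setminus\Sigma$. There is a
continuous function $q>0$ on $(z_-,z_+)$ such that, with
$\varrho(x):=(1-x/\lambda)q(x)$,
\begin{equation}\label{Yupd}
\tilde F=\varrho F,\qquad\tilde Y=\varrho^2Y+\gamma q
\qquad\text{on }(z_-,z_+).
\end{equation}
For $x$ between $0$ and $\lambda$ we have $0\le\varrho(x)\le1$.
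\end{Lemma}

\begin{proof}
The operator $Tf(s):=\pi i\int_I\operatorname{sgn}(s-s')f(s')\,ds'$ is compact
and self-adjoint, and $xTe_x=e_x-\cos(\pi x)e_0$. Put $\Pi:=Q_\Sigma$,
$T':=\Pi T\Pi$ and $v:=\Pi Te_0$. The operator $\Pi T$ annihilates $e_\nu$ for
$\nu\in\Lambda$. Modulo these exponentials, $e_x$ equals
$\Pi e_x+F(x)F(0)^{-1}e_0$. Hence
\begin{equation}\label{res}
(1-xT')\Pi e_x=xF(x)F(0)^{-1}v .
\end{equation}

Suppose that $T'$ has an eigenvalue $1/x_0$ with $x_0\in(z_-,z_+)$. Take the
inner product of (\ref{res}) with a corresponding eigenvector. The left side
vanishes at $x_0$, and it vanishes to the second order if $x_0\in\Lambda$. In
both cases this exceeds the order of vanishing of $F$ at $x_0$. So the
eigenvector is orthogonal to $v$. Thus the spectral measure $\sigma$ of $T'$ for
the vector $F(0)^{-1/2}v$ is supported in $[1/z_-,1/z_+]$.

We have $F_k(x)=F(x)F(\lambda)/F(0)+\<\Pi e_\lambda,\Pi e_x\>$. By (\ref{res})
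and continuity, on $(z_-,z_+)$
$$
F_k(x)=\frac{F(x)F(\lambda)}{F(0)}D(x),\qquad
D(x):=1+\int\frac{x\lambda\,d\sigma(u)}{(1-xu)(1-\lambda u)} .
$$
Since $\kappa=F_k(\lambda)$, formula (\ref{step}) gives
$\tilde F=(1-D(x)/D(\lambda))F$. This is the first formula in (\ref{Yupd}), with
$$
q(x)=\int\frac{d\sigma_1(u)}{1-xu},\qquad
d\sigma_1:=\frac{\lambda^2\,d\sigma}{D(\lambda)(1-\lambda u)^2}.
$$
The measure $\sigma_1$ is nonzero, because $\tilde r\ne0$, and its mass is less
than $1$. So $q>0$. For $0\le x\le\lambda$ we get
$\varrho(x)\le(1-x/\lambda)/(1-x/z_+)\le1$. The case $\lambda<0$ is symmetric.

The function $F_kV-FV_k$ equals $\im(\bar R_kR)$ on $\R$. So it is rational and
vanishes at infinity. Its only poles are $0$ and $\lambda$, and
$F_k(0)=F(\lambda)$. Therefore
$$
F_kV-FV_k=\frac{F(\lambda)}\pi\Bigl(\frac1{z-\lambda}-\frac1z\Bigr).
$$
By (\ref{step}), $F\tilde V-\tilde FV=\gamma\lambda/(z(z-\lambda))$. Multiplying
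by $-z\varrho$, we obtain the second formula in (\ref{Yupd}).
\end{proof}

\begin{Proposition}\label{inv}
There is an absolute constant $t_0\in(0.9,1)$ such that if $\Lambda$ is regular,
$\lambda\ne0$ and $|F(\lambda)|\ge t_0M$, then $\lambda\in(z_-,z_+)$, the set
$\Lambda\cup\{\lambda\}$ is regular, and $J\subset\tilde J$.
\end{Proposition}

\begin{proof}
If $\Lambda=\emptyset$, then $|\lambda|<1/2$. Otherwise we take $t_0>t_1$ and
get $\lambda\in(z_-,z_+)$ from Lemma \ref{env}(ii). By (\ref{Yupd}),
$\tilde Y>0$ on $[p_-,p_+]$. By symmetry, it remains to consider the case
$d:=\lambda-p_+>0$ and to prove that $\tilde Y>0$ on $[p_+,\lambda]$.

We first show that $1/\kappa\ge2d$. Let $f:=\log|F|$ and $\xi:=\log(1/t_0)$. By
Hadamard's factorization, $-f''(x)=\sum(x-y)^{-2}$, where the sum runs over the
zeros $y$ of $F$. Hence $(-f'')^{-1/2}$ is $1$-Lipschitz on $\R$ and vanishes at
these zeros.

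By Lemma \ref{env}(i), $f'(p_+)\le0$. Also $f(p_+)-f(\lambda)\le\xi$. Taylor's
formula gives $|f'(p_+)|\le\xi/d$, and $-f''\le2\xi/d^2$ at some point of
$[p_+,\lambda]$. Let $\xi$ be small. By the Lipschitz property, $F$ has no zeros
on $[p_+,p_++4d]$, and $-f''\le C\xi/d^2$ there. So
$f\ge f(p_+)-C\xi\ge f(\lambda)-C\xi$ on this interval.

We have $F_k/\kappa=(1-\varrho)F/F(\lambda)$, and $\varrho\le0$ on
$[\lambda,z_+)$. Hence, for $t_0$ close to $1$,
$$
\frac1\kappa=\int_\R\Bigl(\frac{F_k}\kappa\Bigr)^2
\ge\int_\lambda^{\lambda+3d}\frac{F(x)^2}{F(\lambda)^2}\,dx
\ge3de^{-C\xi}\ge2d .
$$

Now let $p_+\le x<\lambda$. Then $|Y|\le\lambda E/2\le\lambda M^2/2$ and
$0<\varrho\le1$. Therefore
$$
\frac{\tilde Y}\varrho=\varrho Y+\frac{\gamma\lambda}{\lambda-x}
\ge\lambda M^2\Bigl(-\frac12+\frac{2t_0^2}\pi\Bigr)>0 .
$$
Finally, $\tilde Y(\lambda)=\gamma q(\lambda)>0$.
\end{proof}

\subsection{Density of the selected frequencies}

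From now on $\Lambda$ is the set selected in $m\ge1$ steps of the WOMP($t_0$),
and $L=\log(m+2)$. By Proposition \ref{inv}, this set and all the earlier ones
are regular, and the intervals $J$ increase. For an interval $X$ put
$n(X):=|\Lambda\cap X|$.

\begin{Lemma}\label{upper}
For every interval $X$ we have $n(X)\le|X|+CL\sqrt{|X|}+CL^2$.
\end{Lemma}

\begin{proof}
We may assume that $X=[x_1,x_2]$ and $|X|\le m+1$. Put $n:=n(X)$. By
(\ref{crude}), at each step
$\sqrt\kappa\ge|F(\lambda)|/\|r\|\ge c/(m+1)$. Hence the parallelepiped spanned
by the $e_\lambda$, $\lambda\in\Lambda\cap X$, has volume at least $e^{-CLn}$.

For $\lambda\in X$ expand $e_\lambda=\sum_{j\in\Z}\sinc(\lambda-j)e_j$. Up to a
bounded scalar factor, the part with $j\ge x_2+1$ is
$\sum(-1)^je_j/(j-\lambda)$. Split $X$ into at most $CL$ pieces, on each of
which $x_2+1-\lambda$ lies between two consecutive powers of $2$. On each piece
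the first $l$ terms of the Taylor expansion in $\lambda$ at the midpoint
approximate this part with error $C3^{-l}$. Treat $j\le x_1-1$ in the same way.
Thus all $e_\lambda$, $\lambda\in X$, lie within $C3^{-l}$ of a subspace of
dimension at most $|X|+3+C_1lL$.

Put $d:=n-|X|-3$ and $l:=\lfloor d/(2C_1L)\rfloor$. If $l$ is smaller than a
suitable constant, there is nothing to prove. Otherwise, split each vector into
its projection onto the subspace and the remainder, and expand the exterior
product. The volume is at most $2^n(C3^{-l})^{d/2}$. Comparing the two bounds,
we get $d^2\le CL^2n=CL^2(d+|X|+3)$. This proves the lemma.
\end{proof}

Let $\Omega:=\bbC\setminus(\R\setminus J)$. For $x,y\in J$ the Green function of
$\Omega$ is
\begin{equation}\label{green}
g(x,y)=\log\left|\frac{v(x)+v(y)}{v(x)-v(y)}\right|
\le\log\left|\frac{\sqrt{p_+-x}+\sqrt{p_+-y}}{\sqrt{p_+-x}-\sqrt{p_+-y}}\right|,
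\end{equation}
where $v(x):=((p_+-x)/(x-p_-))^{1/2}$. For fixed $x_0\in J$ the sets
$X_s:=\{y\in J:g(x_0,y)>s\}$ are intervals.

\begin{Lemma}\label{jensen}
Let $x_0\in J\setminus\Lambda$ be at distance at least $1/2$ from $p_\pm$. Then
$$
\int_0^\infty\bigl(n(X_s)-|X_s|\bigr)\,ds\ge\log\frac{\|r\|}{|F(x_0)|}-CL .
$$
\end{Lemma}

\begin{proof}
The function $F(z)\exp(-\pi\sqrt{(z-p_-)(p_+-z)})$ is bounded in $\Omega$. It
has no singular inner factor. Indeed, its zeros at finite boundary points have
finite order, and it decays only like a power along the imaginary axis. Also
$\int_Jg(x_0,y)\,dy=\pi\sqrt{(x_0-p_-)(p_+-x_0)}$. So the Poisson--Jensen
formula gives
$$
\sum_{\lambda\in\Lambda}g(x_0,\lambda)-\int_Jg(x_0,y)\,dy
=\int\log|F|\,d\omega-\log|F(x_0)| .
$$
The left side is the integral in the lemma. Here $\omega$ is the harmonic
measure on $\R\setminus J$:
$$
d\omega=\frac1\pi
\left(\frac{(x_0-p_-)(p_+-x_0)}{(x-p_-)(x-p_+)}\right)^{1/2}\frac{dx}{|x-x_0|}.
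$$
It remains to show that $\int\log(\|r\|/|F|)\,d\omega\le CL$.

Let $d\omega_0:=dx/(\pi(1+x^2))$ and $\Theta:=F(0)/\Phi$. By (\ref{norm}),
$\re\Phi(i)=\int x^2F^2\,d\omega_0\ge cF(0)$. Since $\re\Theta>0$ in $\bbC_+$,
$$
\int|\Theta|^{1/2}d\omega_0\le\sqrt2\,\re\Theta(i)^{1/2}\le C .
$$
By Lemma \ref{env}(i), outside $J$ we have $|U|^2=E\le M^2\le\|r\|^2$. Hence
$\|r\|/|F|\le x^2|\Theta|$ there. H\"older's inequality gives
$\int(x^2|\Theta|)^{1/5}d\omega_0\le C$. The norm of $d\omega/d\omega_0$ in
$L_{3/2}(\omega_0)$ is at most $e^{CL}$. Therefore
$\int(\|r\|/|F|)^{1/15}d\omega\le e^{CL}$, and Jensen's inequality completes the
proof.
\end{proof}

\begin{Lemma}\label{lower}
Let $D_0:=C_0L^4$ with a large absolute constant $C_0$. Then $p_+-\beta\le D_0$.
Moreover, $n(X)\ge c|X|$ for every interval $X\subset(0,\beta)$ with
$|X|\ge2D_0$.
\end{Lemma}

\begin{proof}
We first prove that
\begin{equation}\label{front}
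n(X)\ge cD\ge2\qquad\text{for }X=(p_+-D,p_+)\subset J,\quad D\ge D_0 .
\end{equation}
By (\ref{green}), $g(x,y)\le\log(4D/|x-y|)$ for $x,y\in X$. By averaging, there
is a point $x_0$ in the middle third of $X$ with
$\sum_{\lambda\in\Lambda\cap X}g(x_0,\lambda)\le Cn(X)$. Again by
(\ref{green}),
$$
X_s\subset\bigl(p_+-\tfrac23D\coth^2(s/2),\;p_+\bigr).
$$

For $s\le3$ this gives $|X_s|\le\min(CD/s^2,m+1)$. By Lemma \ref{upper}, these
$s$ contribute at most $CL^2\sqrt D$ to the integral in Lemma \ref{jensen}.

For $s\ge3$ we have $X_s\subset X$. Also $|X_4|\ge cD$, because
$|(\log v)'|\le C/D$ within distance $D/6$ of $x_0$. So these $s$ contribute at
most $Cn(X)-cD$.

Since $|F(x_0)|\le\|r\|$, we obtain $Cn(X)\ge cD-CL^2\sqrt D-CL$. This proves
(\ref{front}). The same proof applies at all earlier steps, with the same $D_0$.

By (\ref{front}), $p_+-\beta\le D_0$. It also follows that $p_+$ moves by at
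most $D_0$ in one step, since it passes at most one selected point. Now let
$X=(y,y+D)\subset(0,\beta)$ with $D\ge2D_0$. At some step
$y+D-D_0\le p_+\le y+D$. Apply (\ref{front}) at that step to $(y,p_+)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

{\it The lower bound.}
Apply Lemma \ref{jensen} with $x_0=0$, where $F(0)=\|r\|^2$. By (\ref{green}),
$|y|\le4(m+1)e^{-s}$ on $X_s$. In particular, $n(X_s)=0$ for
$s>\log(4(m+1)/\delta)$. Lemma \ref{upper} now gives
$$
\log(1/\|r\|)\le CL\sqrt m+CL^2\log(4(m+1)/\delta).
$$
Since $L^2\le C\sqrt m$, the lower bound in (\ref{main}) follows.

{\it The upper bound.}
By (\ref{step}), the next step decreases $\|r\|^2$ by at least $t_0^2M^2$. The
first step decreases it by at least $t_0^2$. So it suffices to prove, for every
$m\ge1$, that
\begin{equation}\label{peak}
M^2\ge cL^{-C}m^{-1/2}F(0).
\end{equation}
By symmetry assume that $\beta\le|\alpha|$, and write $p:=p_+$. If
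$\beta\le2D_0^2$, then (\ref{peak}) follows from (\ref{crude}) and Lemma
\ref{lower}.

Let $\beta>2D_0^2$. Then $p\le2\beta$ and $p-\alpha\le3|\alpha|$. Lemma
\ref{env}(i) gives
\begin{equation}\label{def}
M^2\ge E(p)\ge\frac{cF(0)e^{-\Gamma}}{\sqrt{\beta(p-\beta)}},\qquad
\Gamma:=\frac1\pi\int_\alpha^\beta\frac{\eta(y)}y\,\frac p{p-y}\,dy .
\end{equation}
We have $\eta(y)=\arctan(y/S(y))$, where $S:=Y/F^2$. We estimate $S$ from below
by following the algorithm.

Fix $y\in(0,\beta)\setminus\Lambda$. After the first selection of a frequency
larger than $y$, the point $y$ stays in $J$. By (\ref{Yupd}), from then on
$S(y)$ is positive and increases. Each later selection $\lambda>y$ increases it
by
$$
\frac{\gamma}{\varrho(y)F(y)^2}\cdot\frac\lambda{\lambda-y}
\ge\frac{t_0^2}\pi\cdot\frac\lambda{\lambda-y},
$$
where $\gamma,\varrho,F$ refer to that step. We sum these increments with the
help of Lemma \ref{lower}. For $d:=\beta-y\ge D_0^2$ we obtain
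\begin{equation}\label{S}
S(y)\ge cd,\qquad
S(y)\ge cy\int_{2D_0}^d\frac{n((y,y+D))-1}{D^2}\,dD\ge cy\log d .
\end{equation}

By the first bound in (\ref{S}), $\eta(y)/y\le C/\beta$ on $(0,\beta/2)$. On
$(\beta/2,\beta)$ this inequality is trivial. In the same way,
$\eta(y)/y\le C/|\alpha|$ on $(\alpha,0)$. Hence
$$
\Gamma\le C+\frac1\pi\int_{\beta/2}^\beta\frac{\eta(y)}{p-y}\,dy .
$$
In this integral use $\eta\le C/\log d$ for $d\ge D_0^2$, and $\eta\le\pi/2$
otherwise. Since $\beta\le m+1$,
$$
\Gamma\le C+C\log L+\frac12\log\frac{p-\beta+D_0^2}{p-\beta}.
$$
Substituting this into (\ref{def}), we get
$M^2\ge cF(0)L^{-C}D_0^{-1}\beta^{-1/2}$. This proves (\ref{peak}) and the
theorem. \qed

\section{Sparse channel recovery}\label{Ch}

By Theorem \ref{T1}, there is an integer $\ell\le\cL^2(\log\cL)^C$ such that
$\ell$ steps of the WOMP($t_0$) leave a residual of $e_0$ of norm at most
$\e/4$. The number $\zeta:=\ell^7\cL^{-15}$ tends to zero with $\e$.

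\subsection{From the interval to the pilots}

Call a function {\it short} if it is a complex combination of at most $\ell+1$
exponentials $e_\lambda$ with $|\lambda|\le\ell+1$. For a function $u$ on $I$
define the vector $[u]_\tau(n):=e_\tau(s_n)u(s_n)$.

We use the following Nikol'skii-type inequality \cite{E}. If $u$ is a
combination of $n$ exponentials $e_\lambda$ with arbitrary real frequencies,
then $\max_I|u|\le Cn\|u\|$.

\begin{Lemma}\label{tr}
Let $u,v$ be short, $\|u\|=\|v\|=1$, and $|x|\le N/2$. Then
$$
|\<[u]_\tau,[v]_{\tau+x}\>_\Psi-\<u,e_xv\>|\le C\ell^6\mu,\qquad
|\<u,e_xv\>|\le C\ell^6/|x|,
$$
$$
|\<w,[u]_\tau\>_\Psi|\le C\ell^6\|w\|_\cD .
$$
\end{Lemma}

\begin{proof}
Consider the differentiation $\partial$ on the span of the exponentials of $u$.
In the Gram--Schmidt basis its matrix is triangular, with diagonal entries
$2\pi i\lambda$. The entries on the nonzero side of the diagonal are those of
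$\partial+\partial^*$. This operator is given by the boundary form
$f\bar g|_{-1/2}^{1/2}$, so its Hilbert--Schmidt norm is at most $C\ell^2$.
Thus $\|\partial\|\le C\ell^2$ and $\|u\bar v\|_{C^2(I)}\le C\ell^6$.
Integration by parts gives the second inequality.

Extend $u\bar v$ by reflection to a function of period $2$. Then
$u\bar v=\sum b_je_{j/2}$ on $I$, with $|b_j|\le C\ell^6/(1+j^2)$. By (\ref{mu})
and $\phi_{\xi+N}=\pm\phi_\xi$, the mean of $\phi_\xi$ over $\Psi$ differs from
$\sinc\xi$ by at most $C\mu$ for $|\xi|\le3N/4$. Apply this to $\xi=j/2-x$ with
$|j|\le N/2$. The remaining terms contribute at most $C\ell^6/N$. This proves
the first inequality.

Finally, let $\tau'$ be a grid point nearest to $\tau$. Extend
$e_{\tau-\tau'}u$ to a function supported in $[-1,1]$ with Lipschitz norm at
most $C\ell^6$. Expand it in a Fourier series of period $\rho$. By the
Cauchy--Schwarz inequality and Parseval's identity, the moduli of the
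coefficients sum to at most $C\ell^6$, uniformly in $\rho$. So $[u]_\tau$ is a
combination of elements of $\cD$ with coefficients of $\ell_1$-norm at most
$C\ell^6$. The third inequality follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

We prove the following by induction on the iterations. Modulo $N$, the selected
grid points form sets $\tau_k+\Lambda_k$, $k=1,\dots,K$. Each $\Lambda_k$ is
produced by at most $\ell$ steps of a realization of the WOMP($t_0$) for $e_0$.

Assume this at some iteration. Put $u_k:=c_kQ_{\Lambda_k}e_0$ and
$$
s:=\max_k\|u_k\|,\qquad M_*:=\max_k\max_{x\in\R}|\<u_k,e_x\>| .
$$
By (\ref{crude}) and Proposition \ref{inv}, all combinations of the $e_\lambda$,
$\lambda\in\Lambda_k\cup\{0\}$, are short. By (\ref{crude}), also
$s\le\pi(\ell+1)M_*$. By Lemma \ref{env}(i), each inner maximum is attained at a
point with $|x|\le\ell+1$.

The residual of the OMP has the form
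$$
r=\sum_k[u_k-v_k]_{\tau_k}+w,\qquad
v_k\in\operatorname{span}\{e_\lambda\}_{\lambda\in\Lambda_k}.
$$
Let $\nu:=\max_k\|v_k\|$. If $\tau_k$ is a delay nearest to a point $\tau$
modulo $N$, then
$$
\sum_{j\ne k}\operatorname{dist}(\tau-\tau_j,N\Z)^{-1}\le C\log(2K)/\Delta .
$$

Choose $k$ with $\|v_k\|=\nu$. We have $\<r,[v_k]_{\tau_k}\>_\Psi=0$ and
$\<u_k,v_k\>=0$. So Lemma \ref{tr} and (\ref{cond}) give
$\nu^2\le C\zeta\ell^{-1}(s+\nu+\e)\nu$. For small $\e$ this implies
\begin{equation}\label{nu}
\nu\le C\zeta(M_*+\e).
\end{equation}
Now take any grid point and write it as $\tau_k+x$, where $\tau_k$ is a nearest
delay. The same estimates give
\begin{equation}\label{cor}
|\<r,\phi_{\tau_k+x}\>_\Psi-\<u_k,e_x\>|\le C\zeta(M_*+\e).
\end{equation}
Since $\rho\ge\rho_0$ and $\Delta>2(\ell+2)$, we conclude that
\begin{equation}\label{two}
\frac{1+t_0}2M_*-C\zeta(M_*+\e)\le\|r\|_\cD\le M_*+C\zeta(M_*+\e).
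\end{equation}

Suppose that the algorithm does not stop, that is, $\|r\|_\cD>\e$. For small
$\zeta$, (\ref{two}) gives $M_*\ge\e/2$. By (\ref{cor}) and (\ref{two}), the
selected point $\tau_k+x$ then satisfies $|\<u_k,e_x\>|\ge t_0M_*$. Thus $x$ is
an admissible next step of the WOMP($t_0$) for $\Lambda_k$. Moreover,
$\|Q_{\Lambda_k}e_0\|\ge\|u_k\|\ge t_0M_*>\e/4$, and so $|\Lambda_k|<\ell$. This
completes the induction and proves (i).

When the algorithm stops, (\ref{two}) gives $M_*\le2\e$. By (\ref{nu}),
$s+\nu\le C\ell\e$. The selected elements are linearly independent on $\Psi$.
Hence $H-\hat H=\sum_k[u_k-v_k]_{\tau_k}$ at all $N$ indices. Lemma \ref{tr} for
the full set of indices gives
$$
N^{-1}\|H-\hat H\|_2^2\le2K(s+\nu)^2\le CK\ell^2\e^2 .
$$
This proves (ii).

Finally, consider a path counted in $K'$. At the stopping time
$\|Q_{\Lambda_k}e_0\|\le C\ell\sqrt\e$. Apply the lower bound in (\ref{main})
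with $\delta\ge e^{-\sqrt\cL}$ and $L\le C\log\cL$. For small $\e$ it gives
$|\Lambda_k|\ge c\cL^2(\log\cL)^{-2}$. This proves (iii). \qed

\section{Discussion}

{\bf Lebesgue-type inequalities.}
Let $\sigma_K$ denote the error of the best $K$-term approximation in the
setting of Corollary \ref{C1}. Lagrange interpolation of
$\lambda\mapsto e_\lambda$ at the $K$ grid points nearest to $\tau$ gives
$\sigma_K(e_\tau)\le(\pi/(2\rho))^K$. So, by Corollary \ref{C1}, the inequality
$\|r_m\|\le C\sigma_K(e_\tau)$ requires $m\ge K^{2-o(1)}$. The inequality with
$m=O(K)$, which holds for RIP dictionaries, is therefore false here even for one
exponential.

{\bf The weakness parameter.}
The Lebesgue-type inequalities in \cite{LT} and \cite{MMRT} hold for every
$t\in(0,1]$. Theorem \ref{T1} does not.

\begin{Proposition}
There is an absolute constant $t_*>0$ such that for every $\delta\in(0,1)$ some
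realization of the WOMP($t_*$) with respect to $\cE$, applied to $e_0$, selects
only frequencies from $\delta+\Z$. For this realization
$\|r_m\|\ge c\,m^{-1/2}\sin\pi\delta$.
\end{Proposition}

\begin{proof}
Let $x_j:=j+\delta$, and let $\varphi$ be the golden ratio. Select the $x_j$ in
increasing order of $|x_j|(1+\{j\varphi\})$, where braces denote the fractional
part. The $e_{x_j}$ form an orthonormal basis, and
$|\<e_0,e_{x_j}\>|=\sin(\pi\delta)/(\pi|x_j|)$. This gives the bound on
$\|r_m\|$.

Let $A$ be the value of $|x_j|(1+\{j\varphi\})$ for the next selected element.
Its correlation with the residual is at least $\sin(\pi\delta)/(\pi A)$. Put
$a_j:=1/x_j$ if $x_j$ is not yet selected, and $a_j:=0$ otherwise. Then
$|a_j|\le2/A$ and
$$
F(x)=\frac{\sin\pi\delta\,\sin\pi(x-\delta)}{\pi^2}\sum_j\frac{a_j}{x-x_j}.
$$
It suffices to bound by $C/A$ the sum with the term nearest to $x$ removed. For
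$A\le1$ this follows from the Cauchy--Schwarz inequality.

Let $A>1$. Write $a_j=f(x_j)+a_j'$, where
$f(x):=x^{-1}\min(1,\max(0,2-A/|x|))$. We have $|f|\le C/(A+|x|)$ and
$|f'|\le C/A^2$. So $f$ contributes $O(1/A)$: subtract $f(x)$ in the terms with
$|x-x_j|\le A$, and apply the Cauchy--Schwarz inequality to the others.

The numbers $a_j'$ vanish unless $A/2\le|x_j|\le A$. Any $d$ consecutive numbers
$\{j\varphi\}$ have counting discrepancy $O(\log(d+1))$. Splitting into blocks of
length about $\sqrt d$, we see that any $d$ consecutive $a_j'$ have sum
$O(d^{3/4}/A)$. By summation by parts, they also contribute $O(1/A)$.
\end{proof}

{\bf Open problems.}
We have not proved Corollary \ref{C1} for small oversampling factors such as
$\rho=2$ or $\rho=4$. Our argument also stops when the clusters of two paths
interact strongly, and this is why $\Delta$ depends on $\e$ in (\ref{cond}). We
do not know whether the OMP converges root-exponentially for every finite sum of
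exponentials.

\end{document}
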